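# The Three-Spin Model with One Infinite Coupling on Random Tricolored Triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the Baxter–Wu three-spin model on random planar vertex-tricolored triangulations, when the coupling is infinite on one class of faces and arbitrary on the other. The generating function, with a weight per vertex of each color, is parametrized by a single Lambert series. For equal color weights we compute the spontaneous magnetization and prove that the model has a continuous transition. Its exponents are those predicted for the four-state Potts model coupled to gravity, with explicit logarithmic corrections. At the transition, the solution gives the mean size of the 2-torsion of the sandpile group of a random tricolored triangulation.

## 1. Introduction

A statistical model can keep its ordered phases on a random lattice only if the lattice supports its ground states. The three-spin model of Baxter and Wu [1] is a case in point. Each triangle favors spins of product $+1$, and the four resulting ground states, which put the model in the four-state Potts class, rely on the tricolorability of the lattice.

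Di Francesco [2] used rectangular matrices to define the three-spin model on arbitrary random triangulations, where this degeneracy is lost. Elsewhere in the same paper he used them to recover the enumeration [3] of vertex-tricolored triangulations. We ask what happens when the two constructions are combined: does the three-spin model order on a random *tricolored* triangulation, and how?

Such a triangulation has black and white faces, hence two couplings $K_\bullet$ and $K_\circ$. On the regular lattice the model is self-dual along $\sinh 2K_\bullet\sinh 2K_\circ=1$, and numerical work indicates a first-order transition when $K_\bullet\ne K_\circ$ [4]. We solve the planar random model on the line $K_\bullet=\infty$, for all $K_\circ$. The transition occurs at $K_\circ=0$, the endpoint of the self-dual line, and it is continuous. We do not solve the case of two finite nonzero couplings.

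Rigorous critical exponents on random maps are known for the Ising model, including its magnetization [5], and for the three-state Potts model in zero field [6]. The asymptotic form expected at central charge $c=1$ was proved for Eulerian orientations in [7]. We know of no earlier solution of a three-spin model on random triangulations.

The closest work is that of Kazakov and Zinn-Justin on the $ABAB$ two-matrix model [8]. From a character expansion and an ansatz on the cuts of a saddle point, they found two pure gravity phases separated by a $c=1$ point with a $\log^2$ specific heat. Our character expansion, the two-sheeted structure of our solution and our criticality conditions all have counterparts there. Our derivation needs no saddle-point hypothesis, and it also gives the order parameter. Three other tools are borrowed: the Burgers equation for large $N$ limits [9], discrete loop equations [10], and the variation of a spectral curve by a holomorphic differential [11].

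In Sect. 2 we state the results and reduce the model to sums over Young diagrams. Sect. 3 derives the planar equations, and Sect. 4 solves them. Sect. 5 treats the critical behavior, using an identity proved in Appendix A. Sect. 6 gives two applications.

## 2. Three-Spin Combinatorics

### 2.1. The model and its solution

A *triangulation* is a connected map on the oriented sphere, with multiple edges allowed, in which each face is a triangle with vertices colored $1,2,3$. A face is white or black according to whether these colors run clockwise or counterclockwise. A triangulation of size $n$ has $n$ faces of each kind and $n+2$ vertices. It is *rooted* if a white face is marked.

Put a spin $\pm1$ on each vertex. A face is *even* or *odd* according to whether the product of its spins is $+1$ or $-1$. A configuration is *admissible* if all black faces are even, and it then receives a weight $w=e^{-2K_\circ}$ per odd face. Let $\mu_i$ be the average, over the $n$ black faces, of the spin at the vertex of color $i$. The order parameter is
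$$\mu^2=\tfrac13(\mu_1^2+\mu_2^2+\mu_3^2).$$
With $V_i$ the number of vertices of color $i$, define
$$E=\frac14\sum w^{\#\text{odd}}x_1^{V_1}x_2^{V_2}x_3^{V_3},\qquad \chi=\frac14\sum n\mu^2\,w^{\#\text{odd}}x_1^{V_1}x_2^{V_2}x_3^{V_3},$$
where the sums run over rooted triangulations with an admissible configuration. We write $e_1,e_2$ for the elementary symmetric functions of the $x_i$, and $\nabla=\sum_i\partial/\partial x_i$.

**Theorem 1.** *Let $p=w^4(v_1v_2v_3)^2$ and*
$$S(v)=1+\sum_{i=1}^3\sum_{k\ge1}\frac{v_i^k-(p/v_i)^k}{1-p^k}.\tag{2.1}$$
*Define power series $v_i=x_i+\cdots$ by $x_i=-v_i\,\partial_{v_i}(1/S)$, where the derivative also acts on $p$. Then*
$$\nabla E=\frac12\Big(1-e_1-\frac1{S(v)}\Big),\qquad \nabla\chi=\frac14\Big(\frac1{S(v)}+\frac1{S(-v)}-2\Big).\tag{2.2}$$

These equations determine $E$ and $\chi$, since both vanish at $x_1=0$.

For $x_1=x_2=x_3=t$, write $E=\sum E_nt^{n+2}$ and $\chi=\sum nE_n\langle\mu^2\rangle_nt^{n+2}$. Thus $\langle\cdot\rangle_n$ is the joint average over triangulations of size $n$ and their spins. Put
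$$t_*=\frac{2}{3\sqrt3\,\pi}.$$

**Theorem 2.** *Take equal color weights and $w>0$.*

*(a) For $w\ne1$ there are $C(w),t_c(w)>0$ such that $E_n\sim C\,t_c^{-n}n^{-5/2}$. If $w<1$, then $\langle\mu^2\rangle_n$ tends to the positive limit $\mu_\infty^2$ given in (5.4). If $w>1$, then $\langle\mu^2\rangle_n=O(1/n)$.*

*(b) For $w=1$,*
$$E_n\sim\frac{\pi^2\,t_*^{-n}}{(n\log n)^2},\qquad\langle\mu^2\rangle_n\sim\frac{(\log n)^{3/2}}{\sqrt{8\pi n}}.$$

*(c) As $\kappa=\log w\to0$,*
$$\log\frac{t_*}{t_c}=t_*\kappa+\big(t_*\kappa\log|\kappa|\big)^2+O\big(\kappa^2\log|\kappa|\big),$$
*and $\mu_\infty^2\sim2t_*|\kappa|\log^2|\kappa|$ as $\kappa\to0^-$.*

Up to logarithms, this says that $\gamma_{\rm str}=0$, $\alpha=0$, $\beta=1/2$, and $\langle\mu^2\rangle_n\approx n^{-1/2}$ at the transition. These are the values that the KPZ relation [12] predicts from the four-state Potts data: $c=1$, with conformal weights $1/4$ and $1/16$.

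### 2.2. Rectangular twelve-matrix model

For $i\in\mathbb Z/3$ and signs $\epsilon,\epsilon'$, let $A_i^{\epsilon\epsilon'}$ be independent $N_i\times N_{i+1}$ matrices with standard complex Gaussian entries. For a triple of signs $\sigma$, put $M_\sigma=A_1^{\sigma_1\sigma_2}A_2^{\sigma_2\sigma_3}A_3^{\sigma_3\sigma_1}$. The letter $\gamma$ denotes one of the four even triples. With $N_i=x_i/\hbar$, consider the formal series in four couplings $t_\gamma$
$$Z=\Big\langle\exp\Big(\sum_\gamma\big({\rm Tr}\,M_\gamma+\hbar t_\gamma{\rm Tr}\,M_\gamma^\dagger\big)+w\sum_{\sigma\text{ odd}}{\rm Tr}\,M_\sigma\Big)\Big\rangle.$$
The terms ${\rm Tr}\,M$ produce white faces and the terms ${\rm Tr}\,M^\dagger$ black ones. By Wick's theorem, $\log Z$ is the sum over connected triangulations of any genus $h$, with admissible spins, of
$$\frac{\hbar^{2h-2}}{|{\rm Aut}|}\,w^{\#\text{odd}}\prod_ix_i^{V_i}\prod_\gamma t_\gamma^{n_\gamma}.$$
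Here $n_\gamma$ is the number of black faces carrying the spins $\gamma$.

The four even triples play symmetric roles under spin reversal on two colors. Parseval's identity on the group they form gives
$$3n^2\mu^2=\sum_{\{\gamma,\gamma'\}}(n_\gamma-n_{\gamma'})^2,\tag{2.3}$$
a sum over six pairs.

### 2.3. Reduction to Young diagrams

For a Young diagram $\lambda$, let $H_\lambda$ be the product of its hook lengths, and let $c(\square)$ be the content of a box. For a polynomial $B$, define an operator on functions of diagrams by
$$(L_B\Phi)(\lambda)=\sum_{\nu=\lambda+\square}\frac{H_\lambda}{H_\nu}\,B(\hbar c(\square))\,\Phi(\nu).$$
Put $P(z)=\prod_i(z+x_i)$ and $g=w^4\prod_\gamma t_\gamma$. We claim that
$$Z=\Big(e^{gL_{P^2}/\hbar^2}\prod_\gamma\Phi_{t_\gamma}\Big)(\emptyset),\qquad\Phi_t=e^{tL_P/\hbar^2}1.\tag{2.4}$$
The coefficients on both sides are polynomials in the $N_i$, so we may take these to be large integers.

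Let $\rho_\lambda$ be the Schur functor, $s_\lambda={\rm Tr}\,\rho_\lambda$, and $d_\lambda(N)=H_\lambda^{-1}\prod_\square(N+c(\square))$. We use two classical facts.

* Pieri's rule gives $e^{{\rm Tr}M}s_\lambda(M)=\sum_\nu\frac{\dim(\nu/\lambda)}{|\nu/\lambda|!}s_\nu(M)$. In particular $e^{{\rm Tr}M}=\sum_\nu s_\nu(M)/H_\nu$.
* In orthonormal bases, the entries of all the $\rho_\lambda(A)$ are mutually orthogonal. Their squared norm is $1/d_\lambda(N)$ if $A$ is Haar distributed in $U(N)$, and $H_\lambda$ if $A$ is Gaussian.

Each of the twelve matrices occurs in exactly one $M_\gamma$, so we may rename them $A_i^\gamma$. The Gaussian measure and the even terms are invariant under $A_i^\gamma\to U_{\gamma,i}A_i^\gamma U_{\gamma,i+1}^{-1}$, with twelve independent unitary matrices. We expand each odd term in characters and average over these unitaries.

A given spin at color $i$ belongs to two even triples $\gamma,\gamma'$ and to two odd ones. The two odd products contain respectively
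$$A_{i-1}^\gamma\,U\,A_i^{\gamma'}\quad\text{and}\quad A_{i-1}^{\gamma'}\,U^{-1}A_i^\gamma,\qquad U=U_{\gamma,i}^{-1}U_{\gamma',i}.$$
The six matrices $U$ are independent and Haar distributed. Integrating one of them forces the two diagrams to coincide, gives a factor $1/d_\lambda(N_i)$, and reconnects $A_{i-1}^\gamma$ to $A_i^\gamma$ and $A_{i-1}^{\gamma'}$ to $A_i^{\gamma'}$. Any two odd triples share a spin, so a single diagram survives:
$$Z=\sum_\lambda\frac{w^{4|\lambda|}}{H_\lambda^4\prod_id_\lambda(N_i)^2}\prod_\gamma\Big\langle s_\lambda(M_\gamma)\,e^{{\rm Tr}M_\gamma+\hbar t_\gamma{\rm Tr}M_\gamma^\dagger}\Big\rangle.$$

The functions $s_\nu(M_\gamma)$ are orthogonal, with squared norm
$$\Pi_\nu=H_\nu^3\prod_id_\nu(N_i)=\prod_{\square\in\nu}\hbar^{-3}P(\hbar c(\square)).$$
Each of the four averages therefore equals
$$\sum_\nu\frac{\dim(\nu/\lambda)}{|\nu/\lambda|!}\,\frac{(\hbar t_\gamma)^{|\nu|}\Pi_\nu}{H_\nu}=\frac{(\hbar t_\gamma)^{|\lambda|}\Pi_\lambda}{H_\lambda}\,\Phi_{t_\gamma}(\lambda).$$
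Hence
$$Z=\sum_\lambda\pi(\lambda),\qquad\pi(\lambda)=(g\hbar^4)^{|\lambda|}\frac{\Pi_\lambda^2}{H_\lambda^2}\prod_\gamma\Phi_{t_\gamma}(\lambda),\tag{2.5}$$
which is (2.4).

## 3. Planar Limit

### 3.1. Growth of diagrams

We describe $\lambda$ by its moments $y_k=\hbar^2\sum_{\square}(\hbar c(\square))^k$, $k\ge0$, and by the function
$$G(z)=\frac1z\prod_{\square\in\lambda}\frac{(z-\hbar c(\square))^2}{(z-\hbar c(\square))^2-\hbar^2}.$$
Kerov's formulas [13] state that
$$G(z)=\sum_{\nu=\lambda+\square}\frac{H_\lambda/H_\nu}{z-\hbar c(\square)},\qquad\frac1{G(z)}=z-\hbar^2\sum_{\nu=\lambda-\square}\frac{H_\lambda/H_\nu}{z-\hbar c(\square)}.\tag{3.1}$$
The coefficients of $G$ at $z=\infty$ are polynomials in $y$ and $\hbar^2$. At $\hbar=0$,
$$G(z;y)=z^{-1}\exp\sum_{k\ge0}(k+1)y_kz^{-k-2}.$$

Let ${\rm Res}$ extract the coefficient of $1/z$, and let $[\cdot]_-$ and $[\cdot]_+$ retain the negative and nonnegative powers of $z$. On polynomials in $y$ we have
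$$L_B={\rm Res}\,BG\,(1+\hbar^2\Delta_z),$$
where $1+\hbar^2\Delta_z$ is the shift $y_k\to y_k+\hbar^2z^k$. At $\hbar=0$, $\Delta_z$ becomes $D_z=\sum_kz^k\partial/\partial y_k$. Call a formal series in the couplings *regular* if its coefficients are polynomials in $x,y,\hbar^2$.

**Lemma.** *Let $U_0,\psi_0$ be regular, with $U_0$ vanishing at zero couplings. Define $U_\tau,\psi_\tau$ by*
$$e^{\tau L_B/\hbar^2}e^{U_0/\hbar^2}=e^{U_\tau/\hbar^2},\qquad e^{\tau L_B/\hbar^2}\big(\psi_0e^{U_0/\hbar^2}\big)=\psi_\tau e^{U_\tau/\hbar^2}.$$
*Then $U_\tau,\psi_\tau$ are regular. At $\hbar=0$ there is a point $\hat y(\tau,y)$, independent of $\psi_0$, such that $\psi_\tau(y)=\psi_0(\hat y)$. Moreover $a(z)=\tau B(z)G(z;y)e^{D_zU_\tau(y)}$ satisfies*
$$a(z)=\tau B(u)\,G(u;\hat y)\,e^{D_uU_0(\hat y)},\qquad u=z+a(z).$$

*Proof.* The definitions give
$$\partial_\tau U={\rm Res}\,BGe^{\Delta_zU},\qquad\partial_\tau\psi={\rm Res}\,BGe^{\Delta_zU}\Delta_z\psi,$$
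and regularity follows order by order in $\tau$. Now set $\hbar=0$. Define a formal path $y(\rho)$, starting at $y$, by
$$\frac{dy_k}{d\rho}={\rm Res}\,z^kb_\rho(z),\qquad b_\rho(z)=B(z)\,G(z;y(\rho))\,e^{D_zU_{\tau-\rho}(y(\rho))}.$$
Then $\psi_{\tau-\rho}(y(\rho))$ is constant, so we take $\hat y=y(\tau)$.

Along the path, $\frac d{d\rho}\log G=-\partial_z[b_\rho]_-$. In the derivative of the exponent, the second derivatives of $U$ cancel, leaving
$$\frac d{d\rho}D_zU_{\tau-\rho}=-{\rm Res}_{z'}\,b_\rho(z')\,D_z\log G(z')=-\partial_z[b_\rho]_+.$$
Thus $\partial_\rho b+b\,\partial_zb=0$, whence $b_\tau(z+\tau b_0(z))=b_0(z)$. ∎

### 3.2. The planar equations

We apply the lemma twice. First take $B=P$, $U_0=0$ and $\tau=t$. Then $\Phi_t=e^{W/\hbar^2}$ with $W(t,y)$ regular. Since $[L_P,y_0]=\hbar^2L_P$, the choice $\psi_0=y_0$ gives, at $\hbar=0$,
$$\hat y_0=m(t,y):=y_0+t\partial_tW.$$

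Next take $B=P^2$, $U_0=\sum_\gamma W(t_\gamma,y)$, $\tau=g$ and starting point $y=0$. We obtain a point $y^*$ such that, at $\hbar=0$, the average of any regular $\psi$ under the weights $\pi(\lambda)/Z$ is $\psi(y^*)$.

Now differentiate (2.5), and then set all $t_\gamma=t$. The quantity $\hbar^2t_\gamma\partial_{t_\gamma}\log Z$ is the average of $m$. The operator $t_\gamma\partial_{t_\gamma}-t_{\gamma'}\partial_{t_{\gamma'}}$ annihilates $g$, and gives zero on $U_0$ at equal couplings. Its square applied to $\hbar^2\log Z$ is therefore the average of $2t\partial_tm$. With (2.3), and an extra weight $t^n$ in $E$ and $\chi$, we get
$$E=m(t,y^*),\qquad\chi=(t\partial_tm)(t,y^*).\tag{3.2}$$

For $\nu=\lambda+\square$ and $z=\hbar c(\square)$, the weights (2.5) satisfy
$$\hbar^2\frac{H_\nu}{H_\lambda}\,\pi(\nu)=gP(z)^2e^{\Delta_zU_0}\,\frac{H_\lambda}{H_\nu}\,\pi(\lambda).$$
Multiply by $z^k$ and sum over all pairs $(\lambda,\nu)$. By (3.1), ${\rm Res}\,z^k(1/G+gP^2Ge^{\Delta_zU_0})$ has zero average for every $k\ge0$.

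From now on $\hbar=0$ and $y=y^*$. Write $f=e^{D_zW}$ and $\hat G(u)=G(u;\hat y)$, with $\hat y$ taken from the first application of the lemma. Everything is homogeneous if $x_i,z,y_k,t$ have degrees $1,1,k+2,-1$. We may therefore set $t=1$ and expand in the $x_i$. We have obtained
$$a(z):=P(z)f(z)G(z)=P(u)\hat G(u),\qquad u=z+a(z),\tag{3.3}$$
$$\big[1/G+w^4P^2f^4G\big]_-=0,\tag{3.4}$$
together with
$$\hat G(u)=u^{-1}+Eu^{-3}+O(u^{-4}).\tag{3.5}$$
By homogeneity, the unknowns have the following shape.

> $(*)$ The Taylor coefficients in $x$ of $f$ are power series in $z$, and those of $G,\hat G$ are polynomials in $1/z$. Moreover $G=z^{-1}+O(z^{-3})$ and $\hat G=z^{-1}+O(z^{-2})$, and both equal $1/z$ at $x=0$.

### 3.3. Uniqueness

*Equations (3.3)–(3.4) have only one solution of shape $(*)$.* At $x=0$ they give $f_0=(1+zf_0)^2$, which fixes $f_0$ and $u_0=z+z^2f_0$. Suppose that two solutions first differ at some order in $x$, by $f_1,G_1,\hat G_1$.

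Equation (3.4) gives $[(-z^2+w^4z^6f_0^4)G_1]_-=0$. The most singular term cannot cancel, so $G_1=0$. Then (3.3) gives
$$(1-2u_0)z^2f_1=u_0^3\,\hat G_1(u_0).$$
The left side contains only powers $u_0^k$ with $k\ge2$, and the right side only powers with $k\le1$. Both sides therefore vanish.

There is a similar characterization of $\chi$. Restore $t$, and differentiate $a=tP(u)\hat G(u)$ with respect to $t$ at fixed $y$. This gives
$$\alpha(z)\,dz=\beta(u)\,du,\tag{3.6}$$
where $\alpha=1+t\partial_t\log f$ and $\beta=1+t\partial_t\log\hat G$. By (3.2), $\beta=1+\chi u^{-2}+O(u^{-3})$.

The coefficients of $\alpha$ are power series in $z$, while those of $\beta-1$ are polynomials in $1/u$ without constant term. *Only one pair of this shape satisfies (3.6).* Indeed, at the lowest order in $x$ of a difference, a differential regular at $0$ would equal a purely polar one.

## 4. Elliptic Solution

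We now construct an analytic solution for small $v$. The coefficients in Theorem 1 are polynomials in $w$, so we may fix $w>0$. When we use the torus $\mathbb C^*/p^{\mathbb Z}$, we take the $v_i$ distinct and nonzero. The resulting identities extend by continuity.

### 4.1. Two functions of $\zeta$

Let $\theta(\zeta)=\prod_{k\ge0}(1-p^k\zeta)(1-p^{k+1}/\zeta)$, so that $\theta(p\zeta)=\theta(1/\zeta)=-\theta(\zeta)/\zeta$. Define
$$r(\zeta)=\frac1{\zeta^2}\prod_i\frac{\theta(-v_i\zeta)}{\theta(-v_i/\zeta)},\qquad z(\zeta)=\frac1{S^2}\Big(\sum_{k\in\mathbb Z}\frac{p^k\zeta}{(1+p^k\zeta)^2}-2p\,\partial_pS\Big),\tag{4.1}$$
where $\partial_p$ acts on (2.1) at fixed $v_i$. Both functions are holomorphic in $v$ near $v=0$, where they reduce to $\zeta^{-2}$ and $\zeta/(1+\zeta)^2$. They satisfy
$$z(1/\zeta)=z(p\zeta)=z(\zeta),\qquad r(1/\zeta)=1/r(\zeta),\qquad r(p\zeta)=w^4r(\zeta).$$

For $|p|<|\zeta|<1$ we have the expansions
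$$\frac{\zeta\theta'}{\theta}=-\sum_{k\ge1}\frac{\zeta^k-(p/\zeta)^k}{1-p^k},\qquad S^2z=-2p\,\partial_pS-\sum_{k\ge1}(-1)^kk\,\frac{\zeta^k+(p/\zeta)^k}{1-p^k}.$$
These give
$$z(-v_i)=-x_i,\qquad\frac{\zeta r'}{r}\Big|_{\zeta=\mp1}=-2S(\pm v).\tag{4.2}$$
In particular, for $\zeta=-e^{-\varepsilon}$,
$$z=-(S\varepsilon)^{-2}+O(1),\qquad\log r=2S\varepsilon+O(\varepsilon^3).\tag{4.3}$$

On the circle $|\zeta|=|p|^{1/2}$,
$$\frac{\zeta r'}{r}=1+\sum_{i}\sum_{k\ge1}(-1)^k(v_i^{-k}-v_i^k)\frac{\zeta^k+(p/\zeta)^k}{1-p^k}.$$
Since $p\,\partial_pS=\sum_{i,k}kp^k(v_i^k-v_i^{-k})/(1-p^k)^2$, the constant term of $z\,\zeta r'/r$ vanishes:
$$\oint_{|\zeta|=|p|^{1/2}}z\,d\log r=0.\tag{4.4}$$

### 4.2. Solving the planar equations

At $v=0$, $z$ maps the unit disc conformally onto $\mathbb C\setminus[1/4,\infty)$. Let $\mathcal C$ be the preimage there of the circle $|z|=1/8$, deformed continuously for small $v$. Near $\mathcal C$ we use $z$ as a coordinate.

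The function $z/(Pr)$ is close to $(1+\zeta)^4$, so it has a single-valued logarithm near $\mathcal C$. Define $\log(zG)$ and $2\log f$ to be the negative and nonnegative parts of the Laurent series in $z$ of this logarithm. Then
$$PGf^2r=1.\tag{4.5}$$
At $v=0$ we have $G=1/z$ and $f=(1+\zeta)^2$.

*Normalization of $G$.* The coefficient of $1/z$ in $\log(zG)$ is $\frac1{2\pi i}\oint_{\mathcal C}z\,d\log(Pr)$. The factor $P$ contributes $-e_1$. For $r$, we shrink the contour to that of (4.4), crossing the three poles $-v_i$. By (4.2) they contribute $+e_1$. Hence $G=z^{-1}+O(z^{-3})$.

*Equation (3.4).* In the annulus $2|p|<|\zeta|<1/2$, the only poles and zeros of $r$ are $-v_i$ and $-p/v_i$, and $P(z)$ vanishes at all of them. Thus
$$J=P(z)\,(r+w^4/r)$$
is holomorphic in this annulus. It is invariant under $\zeta\to p/\zeta$, so it is a holomorphic function of $\zeta+p/\zeta$ inside an ellipse.

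The same holds for $z$, and as $v\to0$ that function tends uniformly to the univalent map above. Hence $J$ is a holomorphic function of $z$ for $|z|\le1/8$. By (4.5), $f^2J=1/G+w^4P^2f^4G$, which proves (3.4).

*Equation (3.3).* Let $\mathcal D$ be the annulus between $\mathcal C$ and $1/\mathcal C$. The map $z$ makes it a double cover of $\{|z|\ge1/8\}\cup\{\infty\}$, branched at $\zeta=\pm1$.

By (4.5), $a=PfG$ satisfies $a^2=PG/r$. The ratio of $PG/r$ to $z^2\zeta^2$ is close to $1$ throughout $\mathcal D$. So $a$ continues to $\mathcal D$, with $a/(z\zeta)$ close to $1$, and
$$a(\zeta)\,a(1/\zeta)=PG,\qquad r(\zeta)=a(1/\zeta)/a(\zeta).\tag{4.6}$$
On the boundary $1/\mathcal C$ this gives $a=1/f(z)$. We may therefore cap that boundary with the disc $|z|\le1/8$. We obtain a topological disc $\Sigma$, bounded by $\mathcal C$, on which $z$ and $a$ are meromorphic with no pole other than $\zeta=-1$.

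Near that point, $a=-z\,r^{-1/2}(1+O(1/z))$. By (4.3), $u=z+a$ satisfies
$$u=-(S\varepsilon)^{-1}+O(1),\qquad a=u^2+O(u).\tag{4.7}$$
Thus $u$ has a single simple pole on $\Sigma$. Near $\mathcal C$ it is close to $\zeta/(1+\zeta)$, so $u(\mathcal C)$ is a Jordan curve surrounding $0$ and the $-x_i$. By the argument principle, $u$ maps $\Sigma$ conformally onto the exterior of this curve. Hence $\hat G=a/P(u)$ is a holomorphic function of $u$ there, equal to $u^{-1}+O(u^{-2})$ at infinity. This is (3.3).

*The shape $(*)$.* The Taylor coefficients in $v$ of $r$ and $z$ are rational in $\zeta$, with no pole in the unit disc except at $0$. So those of $\log(z/Pr)$, as functions of $z$, extend meromorphically inside the contour with no pole except at $0$. The same then holds for the coefficients of $G$, $a$ and $u$, and for those of $\hat G$ as functions of $u$. The coefficients of $G$ and $\hat G$ are also holomorphic outside the contour, so they are polynomials in $1/z$ and $1/u$. At $v=0$ we have $a=u^2$, so $\hat G=1/u$.

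Finally, $v\mapsto x$ is invertible at $0$. By Sect. 3.3, we have found the planar solution.

### 4.3. The generating functions

Let $z_+$ be the value of $z$ at $\zeta=1$. From $z=u-P(u)\hat G(u)$ and (3.5),
$$z_+-z=u^2-(1-e_1)u+e_2+E+z_++O(1/u).\tag{4.8}$$
On $\Sigma$ this function has one double zero and one double pole. It therefore has a meromorphic square root $\xi=u+O(1)$.

The pair $\alpha=d\xi/dz$, $\beta=d\xi/du$ satisfies (3.6). Near $\mathcal C$, $\alpha$ is a branch of $-\frac12(z_+-z)^{-1/2}$, which is holomorphic for $|z|\le1/8$. The function $\beta$ is holomorphic outside $u(\mathcal C)$ and equals $1$ at infinity. As in Sect. 4.2, the pair has the required shape. Reading off the coefficient of $u^{-2}$ in $\beta$ gives
$$2\chi=\tfrac14(1-e_1)^2-e_2-E-z_+.\tag{4.9}$$

To compute $\nabla E$, consider the differential
$$\Omega=(\nabla\log r)\,dz-(\nabla z+1)\,d\log r.$$
This expression does not depend on which local coordinate is held fixed when $\nabla$ acts. It is therefore invariant under $\zeta\to p\zeta$ and odd under $\iota:\zeta\to1/\zeta$.

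In the coordinate $z$ it reads $\Omega=\big((\nabla-\partial_z)\log r\big)dz$. Since $\nabla-\partial_z$ annihilates $z+x_i$, $\Omega$ is regular at the poles of $r$, and by symmetry at its zeros. By (4.5), $\oint_{\mathcal C}\Omega=-2\pi i$.

Near $\zeta=-1$, (4.6) gives $\Omega=\iota^*\Omega_0-\Omega_0$, where $\Omega_0$ is defined like $\Omega$ with $a$ in place of $r$. Replacing $z$ by $u=z+a$ does not change $\Omega_0$, so
$$\Omega_0=\big((\nabla-\partial_u)\log\hat G\big)du=\Big(\frac1u+\frac{\nabla E}{u^2}+O(u^{-3})\Big)du.$$
By (4.8), $\iota^*u=1-e_1-u+O(1/u)$. Therefore
$$\Omega=\big(1-e_1-2\nabla E+O(1/u)\big)\frac{du}{u^2}.$$
So $\Omega$ is holomorphic on the whole torus, and its period forces $\Omega=-d\zeta/\zeta$.

At $\zeta=-1$, (4.7) gives $du/u^2=-S\,d\zeta/\zeta$. Hence $S(1-e_1-2\nabla E)=1$, which is the first formula of (2.2). At $\zeta=1$ we have $dz=0$, and (4.2) gives
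$$\nabla z_+=-1-\frac1{2S(-v)}.$$
Applying $\nabla$ to (4.9) now yields the second formula. This proves Theorem 1. ∎

At $w=0$, the variables $\mathsf V_i=v_i/((1-v_i)S)$ satisfy $x_1=\mathsf V_1(1-\mathsf V_2-\mathsf V_3)$ and its permutations, which are the equations of [2,3]. For equal weights the expansion begins
$$E=t^3+3t^4+12t^5+(56+w^4)t^6+(288+15w^4)t^7+(1584+153w^4)t^8+\cdots$$
The term $w^4t^6$ is the octahedron with its four white faces odd. The term $15w^4t^7$ comes from inserting into it a vertex of degree two.

## 5. Critical Behavior

### 5.1. Location of the singularities

We now set $x_i=t$ and $v_i=v$. Theorem 1 becomes
$$t=-\frac v3\frac{d}{dv}\frac1S,\qquad E'(t)=\frac12\Big(1-3t-\frac1S\Big),\qquad t\,\frac{d\log v}{dt}=1+\frac23E''(t),\tag{5.1}$$
where the third equation follows from the first two. Let $t_c$ be the radius of convergence of $E$. Comparison with $w=0$ gives $t_c\le1/8$.

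*Both $E$ and $\chi$ are analytic at every point of $|t|=t_c$ other than $t_c$.* A vertex of color $3$ and degree two lies inside a digon made of two faces. Its spin is forced, and both faces are even. Collapsing all such digons to edges gives
$$\sum_n\frac{E_n}nt^n=-\log(1-t)+F\Big(\frac t{1-t}\Big).$$
Here the logarithm counts closed necklaces of digons, and $F$ counts triangulations with no such vertex. The coefficients of $F$ are nonnegative, so $F$ converges in the disc of radius $t_c/(1-t_c)$. This proves the claim for $E$.

By (5.1), the claim then holds for $1/S$ and $v$. The same equations show that $v=t+4t^2+\cdots$ has nonnegative coefficients, so $|v(t)|<v(t_c)$ at the points in question. We will see below that $v(t_c)\le\min(1,1/w)$. Since $S^2z_+$ is holomorphic for $|v|<\min(1,1/w)$, the claim for $\chi$ follows from (4.9).

It remains to study the positive axis and a slit neighborhood of $t_c$. We use the transfer theorem [14]: under these analyticity conditions, a singular behavior $(1-t/t_c)^{-a}\log^b\frac1{1-t/t_c}$ with $a>0$ gives coefficients asymptotic to $t_c^{-n}n^{a-1}\log^bn/\Gamma(a)$.

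Put
$$v=e^{-s},\qquad T=-\log p=6s-4\kappa,\qquad\varphi=\pi s/T,\qquad q=e^{-2\pi^2/T}.$$
We work on $s>s_0=\max(0,\kappa)$. There $0<\varphi<\pi/2$, and $S>1$ by (2.1). With Jacobi's functions $\vartheta_j$ of nome $q$, define
$$S_j=\frac1T\Big(2\kappa+3\pi\frac{\vartheta_j'(\varphi)}{\vartheta_j(\varphi)}\Big),\qquad j=1,\dots,4.\tag{5.2}$$
Poisson summation for $\theta$ gives $S(v)=S_1$ and $S(-v)=S_4$.

Let $\wp$ be the Weierstrass function with periods $T$ and $2\pi i$, so that $\wp'(s)<0$. A dot denotes $d/ds$ at fixed $w$. Appendix A proves that
$$\dot t=\frac{4\,\wp'(s)\,S_2S_3S_4}{S^3},\tag{5.3}$$
and that all zeros of $S_2S_3S_4$ on $s>s_0$ are simple.

The product formulas show that $\vartheta_4'/\vartheta_4>0$ on $(0,\pi/2)$, while $\vartheta_2'/\vartheta_2$ and $\vartheta_3'/\vartheta_3$ are negative there. So only $S_4$ can vanish if $w<1$, it cannot vanish if $w>1$, and no factor vanishes if $w=1$.

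### 5.2. The two phases

Let $w\ne1$. For large $s$ we have $t\sim e^{-s}$ and $\dot t<0$. As $s\to s_0$, the triple $(S_2,S_3,S_4)$ tends to $(-\frac12,-\frac12,-\frac12)$ if $w<1$, and to $(-\infty,1,1)$ if $w>1$. In both cases $\dot t>0$ near $s_0$.

So $\dot t$ has a largest zero $s_c>s_0$, and this zero is simple. The inverse function $s(t)$ is analytic on $(0,t(s_c))$ and has a square-root singularity at the endpoint. By (5.1),
$$E''=-\frac32-\frac{3t}{2\dot t},$$
which diverges there like $(t(s_c)-t)^{-1/2}$. Pringsheim's theorem gives $t_c=t(s_c)$, and transfer gives $E_n\sim Ct_c^{-n}n^{-5/2}$.

Up to a factor $n/(n+1)$, $\langle\mu^2\rangle_n$ is the ratio of the coefficients of $t^{n+1}$ in $\chi'$ and in $tE''$. If $w<1$, then $S_4(s_c)=0$ and $\chi'\sim1/(4S_4)$. The ratio tends to the limit of $-\dot t/(6t^2S_4)$, namely
$$\mu_\infty^2=-\frac{2\,\wp'(s)\,S_2S_3}{3\,t^2S^3}\bigg|_{s=s_c}>0.\tag{5.4}$$
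In this phase, $e^{-s_c}$ is simply the smallest positive root of $S(-v)=0$.

If $w>1$, then $\chi'$ is an analytic function of $\sqrt{t_c-t}$ near $t_c$. Its coefficients are $O(t_c^{-n}n^{-3/2})$, so $\langle\mu^2\rangle_n=O(1/n)$. This proves Theorem 2(a).

### 5.3. The transition point

Put $X=4\pi^2/T$. Then $q^2=e^{-X}$ and $\varphi=\pi/6+\delta$, with $\delta=\kappa X/6\pi$. Since $\vartheta_1'/\vartheta_1=\cot\varphi+4q^2\sin2\varphi+O(q^4)$, the function
$$\frac2{t_*ST}=1-t_*\kappa+\frac4{\sqrt3}\delta+\frac43\delta^2-2q^2+\cdots$$
is analytic in $(\kappa,\delta,q^2)$ near $0$. As $t=2\,d(1/S)/dT$, we obtain $t/t_*$ by applying $1-\delta\partial_\delta+Xq^2\partial_{q^2}$ to it. For large $X$ and small $\delta$,
$$\frac t{t_*}=1-t_*\kappa-\frac43\delta^2-2(1+X)q^2+O\big(\kappa^2+|\delta|^3+Xq^2(|\delta|+q^2)\big).\tag{5.5}$$
In the same regime, with relative errors tending to zero,
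$$\begin{gathered}TS\sim3\sqrt3\,\pi,\qquad TS_2\sim-\sqrt3\,\pi,\qquad T^3\wp'(s)\sim-8\sqrt3\,\pi^3,\\ TS_4-2\kappa\sim2\kappa-TS_3\sim6\sqrt3\,\pi q.\end{gathered}\tag{5.6}$$

Take first $w=1$. As $s$ decreases from $\infty$ to $0$, $t$ increases from $0$ to $t_*$ with $\dot t\neq0$. By (5.5),
$$\Lambda:=-\log(1-t/t_*)=X-\log(2+2X)+O(e^{-X}),$$
and this holds for complex $X$ with large real part. The derivative of the right side tends to $1$. The map is therefore univalent on a right half-plane, and by Rouché's theorem its image contains a half-strip ${\rm Re}\,\Lambda>\Lambda_0$, $|{\rm Im}\,\Lambda|\le\pi$.

Thus $X$ continues to a slit neighborhood of $t_*$, with $X\sim\Lambda$. Using $s=2\pi^2/(3X)$ in (5.1), and (5.6) in (2.2), we get
$$E''\sim\frac{\pi^2}{(1-t/t_*)\Lambda^2},\qquad\chi'\sim\frac1{4S_4}\sim\frac{\pi\sqrt2}{6\sqrt3}\big((1-t/t_*)\Lambda\big)^{-1/2}.$$
So $t_c=t_*$, and transfer gives Theorem 2(b).

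Now let $\kappa\to0$. At $w=1$, $dt/dv$ is positive on $[0,1)$, so continuity in $w$ forces $s_c\to0$ and $X(s_c)\to\infty$. Fix a large $X_0$. On the range $X_0\le X\le3\log(1/|\kappa|)$ we have $\delta\to0$ uniformly, and (5.6) shows that $S_3$ or $S_4$ changes sign there while $S_2\neq0$. Hence $s_c$ lies in this range, and at $s_c$
$$6\sqrt3\,\pi q\sim2|\kappa|,\qquad X=2\log(1/|\kappa|)+O(1).$$
Substitution in (5.5) gives the expansion of $t_c$. For $\kappa<0$ we also have $TS_3\sim4\kappa$, so (5.4) and (5.6) give
$$\mu_\infty^2\sim\frac{\sqrt3}{9\pi}|\kappa|X^2\sim2t_*|\kappa|\log^2|\kappa|.$$
This completes the proof of Theorem 2. ∎

## 6. Two Applications

### 6.1. Sandpile groups of random triangulations

Consider the abelian group generated by the vertices of a triangulation $\mathcal T$, with one relation for each black face, stating that its three vertices sum to zero. This group, introduced by Cavenagh and Wanless, is isomorphic to $\mathbb Z^2\oplus C_{\mathcal T}$ [15]. Here $C_{\mathcal T}$ is the finite sandpile group of a plane Eulerian digraph, whose nodes are the vertices of color $1$ and whose arcs cross the edges of color $(23)$ from the black side to the white side.

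Admissible configurations are the homomorphisms from this group to $\{\pm1\}$. There are $4|C_{\mathcal T}[2]|$ of them, where $C_{\mathcal T}[2]$ is the subgroup of elements of order at most two. So at the transition point $w=1$, $E_n$ is the sum of $|C_{\mathcal T}[2]|$ over rooted triangulations of size $n$.

**Corollary.** *Let $h(R)=\sum_{n\ge0}R^n\sum_k\binom nk^2\binom{2k}k$, and define $R(t)$ by*
$$t=\int_0^R(1-3\varrho)\,h(\varrho)\,d\varrho.$$
*Then*
$$\sum_{\mathcal T\text{ rooted}}|C_{\mathcal T}[2]|\,t^{n+2}=\frac{(t-R)(2-3t-3R)}4=t^3+3t^4+12t^5+57t^6+303t^7+\cdots$$
*For a uniform rooted triangulation of size $n$,*
$$\mathbb E\,|C_{\mathcal T}[2]|\sim\frac{2\pi^{5/2}}3\,\frac{\sqrt n}{\log^2n}\Big(\frac{3\sqrt3\,\pi}{16}\Big)^n.$$

*Proof.* At $w=1$, $S=1+3\sum_k(v^k-v^{5k})/(1-v^{6k})$. Put $\eta_k=v^{k/24}\prod_{j\ge1}(1-v^{kj})$ and $R=\eta_1^4\eta_6^8/(\eta_2^8\eta_3^4)$. The classical level six identities [16] read
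$$S=\frac{\eta_2^6\eta_3}{\eta_1^3\eta_6^2}=h(R),\qquad v\frac{dR}{dv}=Qh^2,\qquad(Qh')'=3(1-3R)h,$$
where $Q=R(1-R)(1-9R)$. By (5.1), $t=Qh'/3$. Hence $dt=(1-3R)h\,dR$, and
$$2\,dE=(1-3t)\,dt-(1-3R)\,dR,$$
which integrates to the stated formula. For the mean, divide the estimate of Theorem 2(b) by the number $\frac{3\cdot2^{n-1}}{(n+1)(n+2)}\binom{2n}n$ of rooted triangulations [3]. ∎

### 6.2. The triangular plaquette model

The Newman–Moore model [17] has a coupling $K$ on the white faces and none on the black ones. Its high-temperature expansion runs over sets of white faces that meet every vertex an even number of times.

The odd faces of an admissible configuration form such a set. Conversely, given such a set, choose one of the four even triples on a black face and propagate the spins from face to face. The parity condition removes the monodromy around each vertex, so on the sphere this defines an admissible configuration.

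The plaquette partition function, summed over rooted triangulations of size $n$, is therefore
$$2^{n+2}(\cosh K)^n\,E_n\big|_{w=\tanh K}.$$
By Theorem 2, it has the pure gravity exponent at every positive temperature, and the $c=1$ asymptotics at zero temperature.

For two finite nonzero couplings, the odd terms ${\rm Tr}\,M_\sigma$ and ${\rm Tr}\,M_\sigma^\dagger$ both appear. The unitary averages of Sect. 2.3 then no longer select a single diagram. Whether the transition stays continuous along the rest of the self-dual line remains open.

## Appendix A. Factorization of $\dot t$

Treat $s$ and $T$ as independent variables, so that the dot is $\partial_s+6\partial_T$. The functions
$$\Theta_j=T^{-1/2}e^{s^2/2T}\vartheta_j(\pi s/T)$$
are linear combinations of the Gaussians $T^{-1/2}e^{(s+i\pi k)^2/2T}$. Hence $\partial_T\Theta_j=-\frac12\partial_s^2\Theta_j$. Definition (5.2) reads $S_j=3\partial_s\log\Theta_j-\frac12$.

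Put $Y_j=-\partial_s^2\log\Theta_j$. Then $\partial_sY_j=\wp'(s+\omega_j)$, where $\omega_1=0$ and $\omega_2,\omega_3,\omega_4$ are the half-periods. The heat equation gives
$$\dot S_j=9\wp'(s+\omega_j)+6S_jY_j.\tag{A.1}$$
Take $j=1$ and apply $\partial_s$ twice, using $\partial_sS=-3Y_1$ and $\wp'''=12\wp\wp'$:
$$\dot Y_1=6Y_1^2-2S\wp'-3\wp'',\qquad(\wp')^{\textstyle\cdot}=18Y_1\wp'-2S\wp''-36\wp\wp'.$$
By (5.1), $3S^3\dot t=2\dot S^2-S\ddot S$. The terms containing $Y_1$ cancel, leaving
$$3S^3\dot t=12\wp'S^3+36\wp''S^2+324\wp\wp'S+162\wp'^2.\tag{A.2}$$

For $j=2,3,4$, put $\mathsf p_j=\wp(s)-\wp(\omega_j)$. As a function of $s$, $\mathsf p_j$ is proportional to $(\Theta_j/\Theta_1)^2$, so
$$S_j=S+\frac{3\wp'}{2\mathsf p_j}.\tag{A.3}$$
Using $\prod\mathsf p_j=\wp'^2/4$, $\sum\mathsf p_j=3\wp$ and $\sum1/\mathsf p_j=2\wp''/\wp'^2$, we find that the right side of (A.2) equals $12\wp'S_2S_3S_4$. This is (5.3).

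Finally, let $0<s<T/2$. No $s+\omega_j$ is then a half-period or a period, so (A.1) gives $\dot S_j\ne0$ at any zero of $S_j$. The three $\mathsf p_j$ are distinct, so by (A.3) no two of the $S_j$ vanish together. All zeros of $S_2S_3S_4$ are therefore simple.
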